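\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{hyperref}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\U{{\mathbb U}}
\def\V{{\mathbb V}}
\def\X{{\mathbb X}}
\def\Y{{\mathbb Y}}
\def\I{{\mathbb I}}
\def\A{{\mathbb A}}
\def\W{{\mathbb W}}
\def\Ss{{\mathbb S}}
\def\eps{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\begin{document}
\title{Sharp stability of the free dual Lukacs regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $0\le\U<\I$ and $\V>0$ be free, $\X=\V^{1/2}\U\V^{1/2}$ and $\Y=\V-\X$. For $(i,j)\in\{(-2,-1),(-1,1),(1,2)\}$, constancy of $\varphi(\Y^i|\X)$ and $\varphi(\Y^j|\X)$ is known to characterize the free binomial law $\beta(\sigma,\theta)$ of $\U$ and the free Poisson law $\nu(\sigma+\theta,\alpha)$ of $\V$. We fix $\sigma>0$, $\theta>1$, $\alpha>0$ and assume only that the mean of $\X$ and the two regressions, in a weighted $L^1$ norm, are within $\eps$ of their values for these laws. We prove that the largest possible Kolmogorov distance between the law of $\V$ and the free Poisson law is asymptotic to $\log(1+\theta/\sigma)/\log(1/\eps)$ as $\eps\to0$, and we find the corresponding exact constant for $\U$. No boundedness is needed: it suffices that $\V$ and $\I-\U$ have finite moments of orders $i$ and $j$.
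\end{abstract}
\maketitle

\section{Introduction}

Lukacs \cite{Lukacs} characterized the gamma law by independence of the sum and the ratio of two independent positive random variables. Bobecka and Weso\l{}owski \cite{BW} found a dual, regression form of this theorem. For independent $U\in(0,1)$ and $V>0$, they showed that constancy of the conditional moments of orders $i$ and $j$ of $V(1-U)$ given $UV$ forces $U$ to be beta and $V$ to be gamma, when $\{i,j\}$ is one of the sets
\begin{equation}\label{J}
\{-2,-1\},\qquad\{-1,1\},\qquad\{1,2\}.
\end{equation}

In free probability one takes free $\U$ and $\V$ and puts
\begin{equation}\label{XY}
\X=\V^{1/2}\U\V^{1/2},\qquad \Y=\V^{1/2}(\I-\U)\V^{1/2}.
\end{equation}
If $\varphi(\Y^i|\X)$ and $\varphi(\Y^j|\X)$ are scalars then, apart from degenerate cases, $\U$ has a free binomial law $\beta(\sigma,\theta)$ and $\V$ has a free Poisson law $\nu(\sigma+\theta,\alpha)$. For bounded variables this is due to Szpojankowski and Weso\l{}owski \cite{SW14} for the orders $\{1,2\}$, and to Szpojankowski \cite{Sz} for the two schemes with negative orders. Ejsmont, Franz and Szpojankowski \cite{EFS} brought subordination into the problem and treated $\{1,2\}$ for unbounded variables. Szpojankowski and Weso\l{}owski \cite{SW20} then gave new proofs of the theorems of \cite{Sz}. Their argument allows unbounded variables for $\{-1,1\}$, while for $\{-2,-1\}$ they assume that $\V$ is bounded.

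All these results require the regressions to be exactly constant. In classical probability it has been customary since Sapogov \cite{Sap} to ask what remains of a characterization when its hypothesis holds only approximately; see \cite{ND} for an example involving two conditional moments. To our knowledge no such estimate is available for the free dual Lukacs regressions. We determine their modulus of stability asymptotically, including the constant.

Fix $\sigma>0$, $\theta>1$, $\alpha>0$ and a set $J$ from \eqref{J}. Let $c_k$ be the $k$-th moment of $\nu(\theta,\alpha)$. Suppose that $0\le\U<\I$ and $\V>0$ are free and that $\V^k$ and $(\I-\U)^k$ are integrable for $k\in J$. We measure the failure of the hypothesis by
\begin{equation}\label{defect}
\Delta(\U,\V)=|\varphi(\X)-\alpha\sigma|+\sum_{k\in J}\big\|(\I+\X)\big(\varphi(\Y^k|\X)-c_k\I\big)\big\|_1 .
\end{equation}
The first term only fixes $\sigma$, on which the $c_k$ do not depend. Writing $d_K$ for the Kolmogorov distance, we prove that, as $\eps\to0$,
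\begin{equation}\label{main}
\sup_{\Delta\le\eps}d_K\big(\mu_\V,\nu(\sigma+\theta,\alpha)\big)\sim\frac{K_\V}{\log(1/\eps)},\qquad
\sup_{\Delta\le\eps}d_K\big(\mu_\U,\beta(\sigma,\theta)\big)\sim\frac{K_\U}{\log(1/\eps)},
\end{equation}
where
\begin{equation}\label{K}
K_\V=\log\Big(1+\frac\theta\sigma\Big),\qquad
K_\U=\frac{\sigma}{\sigma-1}\log\Big(1+\frac{\sigma-1}{\theta}\Big),
\end{equation}
with $K_\U=1/\theta$ for $\sigma=1$. The condition $\theta>1$ is automatic in the two schemes of \cite{Sz}. For $J=\{1,2\}$ it is a restriction.

The case $\Delta=0$ gives both theorems of \cite{Sz} without boundedness assumptions. In the other direction, the constants \eqref{K} cannot be lowered even if all variables are bounded, the law of one of $\U,\V$ is known exactly, and all four regressions of orders $\pm1,\pm2$ are within $\eps$ of constants in operator norm.

We use subordination as in \cite{EFS,SW20} to obtain a perturbed quadratic equation for the Cauchy transform of $\X$. It determines the Cauchy transforms of $\U$ and $\V$ up to an error of order $\eps$, but only on the ranges of the subordination functions. The geometry of these ranges produces the constants \eqref{K}. We then pass to distribution functions by one-sided polynomial approximation. This idea goes back to Chebyshev, Markov and Stieltjes, and stability versions of their inequalities appear in \cite{Sodin,FS}. To obtain the exact constant we use Selberg's polynomials together with the almost analytic cut-offs of Helffer and Sj\"ostrand \cite{HS}.

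Section 2 collects notation and quoted results. Section 3 contains the identities and estimates needed later. The upper bounds and the matching examples are in Section 4.

\section{Preliminaries}

Throughout, $(\mathcal A,\varphi)$ is a von Neumann algebra with a faithful normal tracial state. Random variables are self-adjoint operators affiliated with $\mathcal A$, and $\mu_\X$ is the law of $\X$. The conditional expectation $\varphi(\cdot|\X)$ onto the von Neumann algebra generated by $\X$ is defined on $L^1(\mathcal A,\varphi)$. The suprema in \eqref{main} range over all such spaces. For finite measures on $\R$ we put
$$
d_K(\gamma,\gamma')=\sup_{u\in\R}|\gamma((-\infty,u])-\gamma'((-\infty,u])|,\qquad G_\gamma(z)=\int\frac{\gamma(dx)}{z-x}.
$$
For a probability measure $\mu$ let $p_\mu(z)=\int\frac{x}{z-x}\,\mu(dx)=zG_\mu(z)-1$. We write $G_\X$ and $p_\X$ when $\mu=\mu_\X$.

Fix $\sigma>0$, $\theta>1$, $\alpha>0$ and set $\lambda=\sigma+\theta$. The free Poisson law is
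$$
\nu(\lambda,\alpha)=(1-\lambda)_+\delta_0+\frac{\sqrt{(4\lambda\alpha^2-(x-\alpha(1+\lambda))^2)_+}}{2\pi\alpha x}\,dx ,
$$
a formula which we also use for other positive values of the first parameter. The free binomial law is
$$
\beta(\sigma,\theta)=(1-\sigma)_+\delta_0+\lambda\frac{\sqrt{((x-x_-)(x_+-x))_+}}{2\pi x(1-x)}\,dx,\qquad
x_\pm=\frac{\big(\sqrt{\sigma(\lambda-1)}\pm\sqrt\theta\big)^2}{\lambda^2}.
$$
We abbreviate these laws to $\nu$ and $\beta$. Their $S$-transforms are $1/(\alpha(\lambda+q))$ and $(\lambda+q)/(\sigma+q)$, see \cite{SW14}. The $S$-transform of $\mu$ is determined by $p_\mu\big(\frac{1+q}{qS_\mu(q)}\big)=q$ for small $q$. The moments of $\nu(\theta,\alpha)$ which we need are
$$
c_1=\alpha\theta,\quad c_2=\alpha^2\theta(\theta+1),\quad c_{-1}=\frac1{\alpha(\theta-1)},\quad c_{-2}=\frac{\theta}{\alpha^2(\theta-1)^3}.
$$
If $\U$ and $\V$ are free with laws $\beta$ and $\nu$, then $\varphi(\X)=\alpha\sigma$ and $\varphi(\Y^k|\X)=c_k\I$ for $k=\pm1,\pm2$, see \cite{SW14} and \cite[Proposition 3.2]{Sz}.

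Let $J$ be one of the sets \eqref{J}. We call $(\U,\V)$ \emph{$J$-admissible} if
\begin{itemize}
\item $\U$ and $\V$ are free, $0\le\U\le\I$, $\U\ne0$ and $\V\ge0$;
\item $\V$ and $\I-\U$ have trivial kernels;
\item $\varphi(\V^k)$ and $\varphi((\I-\U)^k)$ are finite for $k\in J$.
\end{itemize}
We call the pair \emph{regular} if moreover $\V$, $\W=\V^{-1}$ and $\A=(\I-\U)^{-1}$ are bounded, as in \cite{Sz}. Since $\V$ is injective, $\mu_\X(\{0\})=\mu_\U(\{0\})$.

For free self-adjoint $a,a'$ the formulas for mixed moments of length two and four give
\begin{equation}\label{Lp}
\|aa'\|_2=\|a\|_2\|a'\|_2,\qquad \|aa'\|_4^4\le2\|a\|_4^4\|a'\|_4^4 .
\end{equation}
Applying this to $\V^{\pm1/2}(\I-\U)^{\pm1/2}$ shows that $\Y^k\in L^1$ for $k\in J$. We write $\varphi(\Y^k|\X)=m_k(\X)$. The norms in \eqref{defect} are then $\int(1+x)|m_k(x)-c_k|\,\mu_\X(dx)\in[0,\infty]$.

We shall use three known results. The first is Biane's subordination theorem \cite{Biane}, written in the reciprocal variable. For a regular pair there are analytic functions $\xi,b$ on $\C\setminus[0,\infty)$, negative on $(-\infty,0)$ and with arguments in $[\arg z,\pi)$ for $z\in\C^+$, such that
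\begin{equation}\label{sub}
\varphi\big(\X(z-\X)^{-1}|\V\big)=\V(\xi(z)-\V)^{-1},\qquad
\varphi\big(\X'(z-\X')^{-1}|\U\big)=\U(b(z)-\U)^{-1},
\end{equation}
where $\X'=\U^{1/2}\V\U^{1/2}$. With $p=p_\X$, this and multiplicativity of the $S$-transform give
\begin{equation}\label{prod}
p=p_\V(\xi)=p_\U(b),\qquad \xi bp=z(1+p).
\end{equation}

The second is Voiculescu's liberation identity \cite{Voi}. Let $\mathcal U,\mathcal V$ be free unital subalgebras, and assign each letter of a word $a_1\cdots a_n$ to one of them. Then
\begin{equation}\label{lib}
\sum_{i:\,a_i\in\mathcal V}\big[\varphi(a_1\cdots a_i)\varphi(a_{i+1}\cdots a_n)-\varphi(a_1\cdots a_{i-1})\varphi(a_i\cdots a_n)\big]=0 .
\end{equation}
Indeed, the left side is multilinear. It does not change when a letter $\I$ is deleted or two neighbours from the same algebra are merged, and it vanishes termwise on alternating centred words.

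The third is Selberg's approximation theorem \cite[Chapter 1]{Mont}. For every arc $\Gamma$ of $\R/2\pi\Z$ and every $n$ there are real trigonometric polynomials $S_\pm$ of degree at most $n$ with
\begin{equation}\label{selberg}
S_-\le\mathbf 1_\Gamma\le S_+,\qquad \int_{-\pi}^{\pi}|S_\pm-\mathbf 1_\Gamma|\,dt=\frac{2\pi}{n+1}.
\end{equation}
If $\Gamma=-\Gamma$, they can be taken even by symmetrization.

\section{Auxiliary results}

For an admissible pair and $k\in J$ put
$$
y_k=\varphi(\Y^k),\qquad M_k(z)=\varphi\big(\Y^k\X(z-\X)^{-1}\big)=\int\frac{x\,m_k(x)}{z-x}\,\mu_\X(dx).
$$
For $-j\in J$ let $\kappa_j=\int x\,m_{-j}(x)\,\mu_\X(dx)=\varphi(\X^{1/2}\Y^{-j}\X^{1/2})$. By traciality and freeness,
\begin{equation}\label{kappa}
\kappa_1=\varphi(\U\A),\qquad \kappa_2=\varphi(\W)\varphi(\U\A^2),\qquad y_{-1}=\varphi(\W)(1+\kappa_1).
\end{equation}

The next lemma does not assume that any regression is constant. Equivalent computations for bounded variables are contained in \cite{EFS,SW20}. We include a short proof, in which \eqref{lib} takes the place of cumulants.

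\begin{lemma}\label{ident}
Let $(\U,\V)$ be $J$-admissible. For $z\in\C^+$ there are $\xi,b\in\C^+$, and for $z<0$ there are $\xi,b<0$, which satisfy \eqref{prod} and those of the following identities whose left side involves $M_k$ with $k\in J$:
\begin{align}
M_1+y_1&=(\xi-z)p,\label{I1}\\
M_2+y_2&=(\xi-z)^2p-(\varphi(\X)+y_1)(\xi-z)+y_1z,\label{I2}\\
z(b-1)M_{-1}&=b(\kappa_1-p),\label{Im1}\\
z(1+p)(b-1)M_{-2}&=b\big[\kappa_2(1+p)+(\kappa_1-p)M_{-1}\big]-y_{-1}zM_{-1}.\label{Im2}
\end{align}
For a regular pair all four hold, with $\xi,b$ from \eqref{sub}.
\end{lemma}

\begin{proof}
Suppose first that the pair is regular. By analyticity we may take $|z|$ large. Let $R=(z-\X)^{-1}$. From $zR=\I+\X R$ and \eqref{sub} we get
$$
z\varphi(\V R)=\xi p,\qquad \varphi(\V\X R)=\xi p-\varphi(\V),\qquad z\varphi(\V^2R)=\xi(\xi p-\varphi(\V)).
$$
Also $\varphi(\X^2R)=zp-\varphi(\X)$ and $z\varphi(\Y^kR)=M_k+y_k$. Substituting $\Y=\V-\X$ gives \eqref{I1} and \eqref{I2}.

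Let $\Ss=\sum_{n\ge0}z^{-n-1}\U(\V\U)^n$. Then $\X R=\V^{1/2}\Ss\V^{1/2}$ and $z\Ss=\U+\Ss\V\U$. Hence
$$
p=\varphi(\V\Ss),\qquad M_{-1}=\varphi(\A\Ss),\qquad M_{-2}=\varphi(\A\W\A\Ss).
$$
For a bounded function $F$, \eqref{sub} gives $\varphi(F(\U)\Ss\V)=\varphi(F(\U)\U(b-\U)^{-1})$, and therefore
$$
z\varphi(F(\U)\Ss)=b\,\varphi\big(F(\U)\U(b-\U)^{-1}\big).
$$
The choice $F(\U)=\A$ gives \eqref{Im1} by partial fractions. The choice $F=1$ shows that $s=\varphi(\Ss)$ equals $bp/z$.

Now apply \eqref{lib} termwise to $\W\A\Ss$ and to $\A\W\A\Ss$:
\begin{align*}
\varphi(\W)M_{-1}-\varphi(\W\A\Ss)+M_{-1}s-\varphi(\W\A\Ss)p&=0,\\
y_{-1}M_{-1}-(1+\kappa_1)\varphi(\W\A\Ss)+\varphi(\A\W\A\Ss\V)s-M_{-2}p&=0 .
\end{align*}
Since $\Ss\V\A=\Ss\V+(z\Ss-\U)\A$, we have $\varphi(\A\W\A\Ss\V)=M_{-1}+zM_{-2}-\kappa_2$. Eliminating $\varphi(\W\A\Ss)$ and using \eqref{kappa}, we obtain
$$
y_{-1}pM_{-1}+s\big[(p-\kappa_1)M_{-1}-\kappa_2(1+p)\big]+(1+p)(zs-p)M_{-2}=0 .
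$$
With $s=bp/z$ this is \eqref{Im2}.

For a general admissible pair consider the regular pairs
$$
\U_n=\min(\U,1-1/n),\qquad \V_n=\min(\max(\V,1/n),n),\qquad n\ge2 .
$$
Then $\X_n\to\X$ in measure, and $\Y_n^k\to\Y^k$ in $L^1$ for $k\in J$ by \eqref{Lp}. So $p$, $M_k$ and the constants in the relevant identities converge; for $\kappa_j$ use \eqref{kappa}.

The Cauchy transform of a non-zero positive measure on $[0,\infty)$ has no zeros off $[0,\infty)$. If $1\in J$, then by \eqref{I1} the numbers $\xi_n$ converge to $\frac zp\int\frac{x+m_1(x)}{z-x}\mu_\X(dx)\neq0$. If $-1\in J$, then by \eqref{Im1} the numbers $1/b_n$ converge. Their limit is non-zero, because $p_{\U_n}(b_n)\to p\ne0$. In either case \eqref{prod} shows that both $\xi_n$ and $b_n$ have finite non-zero limits $\xi,b$. Their arguments lie in $[\arg z,\pi]$, so all the identities pass to the limit. For $z\in\C^+$ the limits are non-real because $p$ is.
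\end{proof}

In the rest of this section $\alpha=1$. Put
$$
Z(q)=\frac{(1+q)(\sigma+q)}{q},\qquad \xi_0(q)=\frac{(1+q)(\lambda+q)}{q},\qquad b_0(q)=\frac{Z(q)}{\lambda+q}.
$$
For the pair with laws $\beta$ and $\nu$, these are the values of $z$, $\xi$ and $b$ at which $p=q$.

Let $(\mu,f)$ stand for $(\nu,\xi_0)$ or $(\beta,b_0)$. We define functions $g(t)$, $q(t)$, $w(t)$ and a number $h$ as follows.

\smallskip\noindent (a) If $\mu=\nu$,
$$
g=\lambda+1+2\sqrt\lambda\cos t,\quad q=\sqrt\lambda\,e^{it},\quad w=\frac{4\lambda-(g-1-\lambda)^2}{2\pi g},\quad h=\frac12\log\frac\lambda\sigma .
$$
(b) If $\mu=\beta$ and $\sigma\ne1$, with the upper sign for $\sigma>1$,
\begin{gather*}
\frac1g=\frac{\sigma(\lambda-1)+\theta-2\sqrt{\sigma\theta(\lambda-1)}\cos t}{(\sigma-1)^2},\qquad
\frac{q+\sigma}{q+1}=\sqrt{\frac{\sigma\theta}{\lambda-1}}\;e^{\mp it},\\
w=\frac{\lambda^2(g-x_-)(x_+-g)}{2\pi|\sigma-1|(1-g)},\qquad h=\frac12\Big|\log\frac{\lambda-1}\theta\Big| .
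\end{gather*}
(c) If $\mu=\beta$ and $\sigma=1$,
$$
\frac1g=\frac1{x_+}+t^2,\quad \frac1{1+q}=\frac{\theta-1}{2\theta}-\frac{it}{\sqrt\theta},\quad
w=\frac{\lambda^2g(x_+-g)}{2\pi\sqrt\theta\,(1-g)},\quad h=\frac1{2\sqrt\theta}.
$$
Let $\mathbb T=\R/2\pi\Z$ in cases (a) and (b), and $\mathbb T=\R$ in case (c). For $a\ge0$ let $D_a=\{q(t):\im t>a\}$, with the point $q(i\infty)$ added in cases (a) and (b).

\begin{lemma}\label{param}
In each of the three cases the following hold.
\begin{itemize}
\item[(i)] The sets $D_a$ are open discs centred on the real axis, and $D_h=\{|q|<\sqrt\sigma\}$. In cases (a) and (b) their boundaries are disjoint. In case (c) they are tangent at $-1$.
\item[(ii)] We have $g(t)=f(q(t))$. The function $f$ maps $D_0$ conformally onto the complement, in the Riemann sphere, of the support of the absolutely continuous part of $\mu$. On $D_0$ we have $p_\mu(f(q))=q$.
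\item[(iii)] The absolutely continuous part of $\mu$ is the image under $g$ of the measure $\frac12w(t)\,dt$ on $\mathbb T$.
\item[(iv)] The number $\pi h\max_{\mathbb T}w$ equals $K_\V$ in case (a) and $K_\U$ in cases (b) and (c).
\end{itemize}
\end{lemma}

\begin{proof}
In case (a), statement (i) and the equality $g=f(q)$ are immediate. In case (b) put $\tau=(q+\sigma)/(q+1)$. They follow from
$$
\frac1{b_0(q)}=\frac{\sigma(\lambda-1)+\theta-(\lambda-1)\tau-\sigma\theta/\tau}{(\sigma-1)^2},\qquad
|\tau|^2-\sigma=\frac{(1-\sigma)(|q|^2-\sigma)}{|1+q|^2}.
$$
Here $D_0$ is bounded because $\sigma\theta-(\lambda-1)=(\sigma-1)(\theta-1)$ has the sign of $\sigma-1$. In case (c) put $\tau=1/(1+q)$ and use $x_+=4\theta/\lambda^2$ together with
\begin{equation}\label{horo}
\frac1{b_0(q)}=\frac1{x_+}-\theta\Big(\tau-\frac{\theta-1}{2\theta}\Big)^2,\qquad 2\re\tau-1=\frac{1-|q|^2}{|1+q|^2}.
\end{equation}

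Conformality follows from the mapping properties of $\cos t$ and $t^2$ on the upper half-plane. The identity $p_\mu(f(q))=q$ holds near $0$ by the formulas for the $S$-transforms, hence on all of $D_0$.

Statement (iii) is a change of variables. In case (b) one uses $\sqrt{x_-x_+}=|\sigma-1|/\lambda$ and $|g'|=g\sqrt{(g-x_-)(x_+-g)/(x_-x_+)}$.

For $0<r<s$ the maximum of $(v-r)(s-v)/v$ over $v\in[r,s]$ is $(\sqrt s-\sqrt r)^2$. Moreover $(\sqrt{1-x_-}-\sqrt{1-x_+})^2=4\sigma/\lambda^2$. So $\max w$ equals $2/\pi$, $2\sigma/(\pi|\sigma-1|)$ and $2/(\pi\sqrt\theta)$ in the three cases. This gives (iv).
\end{proof}

We now show that the regressions determine the Cauchy transforms on $f(D_h)$ with an error linear in $\eps$.

\begin{proposition}\label{linear}
Let $H$ be a compact subset of $\{0<|q|<\sqrt\sigma\}$. There are $C,N,\eps_0>0$, depending only on $H,\sigma,\theta$, such that every $J$-admissible pair with $\Delta(\U,\V)\le\eps\le\eps_0$ satisfies
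\begin{align*}
|G_\V(\zeta)-G_\nu(\zeta)|&\le C\eps|\im\zeta|^{-N},\qquad \zeta\in\xi_0(H)\setminus\R,\\
|G_\U(\zeta)-G_\beta(\zeta)|&\le C\eps|\im\zeta|^{-N},\qquad \zeta\in b_0(H)\setminus\R .
\end{align*}
If $\sigma<1$, then also $|\mu_\U(\{0\})-(1-\sigma)|\le C\eps$.
\end{proposition}

\begin{proof}
The constants $C$ and $N$ may increase from line to line. We consider two kinds of points $z$. For $z$ in a fixed bounded subset of $\C^+$ we put $\eta=\min(1,\im z)$, and for $z\in[-1,0)$ we put $\eta=1$. For $k\in J$ and $-j\in J$, the definition of $\Delta$ gives $|p|\le C/\eta$ and
\begin{equation}\label{errors}
|M_k-c_kp|\le\eps/\eta,\qquad |y_k-c_k|+|\kappa_j-\sigma c_{-j}|+|\varphi(\X)-\sigma|\le C\eps ,
\end{equation}
where the term with $\kappa_j$ is absent for $J=\{1,2\}$.

Eliminating $\xi$ and $b$ from \eqref{prod} and Lemma \ref{ident} gives, for $J=\{-1,1\}$, $\{1,2\}$ and $\{-2,-1\}$ respectively,
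\begin{gather*}
M_{-1}(z-M_1-y_1)=(1+p)(\kappa_1-p),\\
(M_1+y_1)(M_1-\varphi(\X))+y_1zp=p(M_2+y_2),\\
(1+p)(\kappa_1-p)M_{-2}=M_{-1}\big[\kappa_2(1+p)+(\kappa_1-p)M_{-1}-y_{-1}(zM_{-1}+p-\kappa_1)\big].
\end{gather*}
Let $F=zp-(1+p)(\sigma+p)$. Replace $M_k,y_k,\kappa_j,\varphi(\X)$ by $c_kp,c_k,\sigma c_{-j},\sigma$. The differences between the left and right sides then become $c_{-1}F$, $c_1F$ and $c_{-1}^3pF$. In the first two cases \eqref{errors} therefore yields
\begin{equation}\label{quad}
|F|\le C\eps\eta^{-N}.
\end{equation}

To get \eqref{quad} in the third case we show that $|p|\ge\eta/C$. By \eqref{kappa} and \eqref{errors}, $\varphi(\W)\ge1/C$ and $\varphi(\U\A^2)\le C$. The Cauchy--Schwarz inequality then gives $\varphi(\U)\ge\kappa_1^2/\varphi(\U\A^2)\ge1/C$. At $z=-1$ the numbers $b,p,M_{-1}$ are negative. From \eqref{Im1} and $p=p_\U(b)$ we get
$$
\frac{|b|}{1+|b|}\le\frac{|M_{-1}|}{\kappa_1}\le C(|p|+\eps),\qquad \frac1{1+|b|}\le\frac{|p|}{\varphi(\U)}\le C|p| .
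$$
Adding these shows that $|p(-1)|\ge1/C$ if $\eps_0$ is small. The same bound holds on $[-1,0)$ by monotonicity. For bounded $z\in\C^+$,
$$
|\im p(z)|\ge\frac\eta C\int\frac{x\,\mu_\X(dx)}{(1+x)^2}\ge\frac\eta C\cdot\frac{p(-1)^2}{\varphi(\X)} ,
$$
again by the Cauchy--Schwarz inequality. Thus \eqref{quad} holds in all three cases.

By symmetry we may assume that $H=\overline H$ and consider only $q\in H$ with $\im q<0$. Let $z=Z(q)$. The numbers $\im z$, $\im\xi_0(q)$ and $\im b_0(q)$ are positive and comparable to $|\im q|$, uniformly on $H$, because the three maps are real and univalent on $D_h$. We have $F=-(p-q)(p-\sigma/q)$, $\im p<0$ and $\im(\sigma/q)\ge\im z$. Hence \eqref{quad} gives
\begin{equation}\label{pq}
|p-q|\le C\eps\eta^{-N}.
\end{equation}

If $1\in J$, then $\xi=z+(M_1+y_1)/p$ and $b=z(1+p)/(\xi p)$. If $J=\{-2,-1\}$, then
$$
b=\frac{zM_{-1}}{zM_{-1}+p-\kappa_1},\qquad \xi=\frac{(1+p)(zM_{-1}+p-\kappa_1)}{pM_{-1}}.
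$$
At the values $p=q$, $M_k=c_kq$, $y_1=c_1$, $\kappa_1=\sigma c_{-1}$, these expressions equal $\xi_0(q)$ and $b_0(q)$. Their denominators become $q$, $(1+q)(\lambda+q)$, $c_{-1}q(\lambda+q)$ and $c_{-1}q^2$, each of modulus at least $\eta/C$. So there are $C',N'$ such that, whenever $\eps\le\eta^{N'}/C'$,
$$
|\xi-\xi_0(q)|+|b-b_0(q)|\le C\eps\eta^{-N}\le\tfrac12\min\big(\im\xi_0(q),\im b_0(q)\big).
$$
For $\zeta=\xi_0(q)$ we have
$$
G_\V(\xi)=\frac{1+p}\xi,\qquad G_\nu(\zeta)=\frac{1+q}\zeta,\qquad |G_\V(\xi)-G_\V(\zeta)|\le\frac{|\xi-\zeta|}{\im\xi\,\im\zeta}.
$$
Together with \eqref{pq} this proves the estimate for $G_\V$ when $\eps\le\eta^{N'}/C'$. For larger $\eps$ it follows from the trivial bound $2/\im\zeta$. The proof for $G_\U$ is the same.

Finally let $\sigma<1$ and $z\in[-1,0)$. As a polynomial in $p$, $F$ has roots $q\in(-\sigma,0)$ and $\sigma/q<-1$, which are at least $1-\sigma$ apart. By \eqref{quad}, $p(z)$ is within $C\eps$ of one of them. For small $\eps_0$ this root is $q$ at $z=-1$, since $p(-1)>-1$. By continuity it is $q$ on all of $[-1,0)$. As $z\uparrow0$ we have $q\to-\sigma$ and $p\to\mu_\X(\{0\})-1=\mu_\U(\{0\})-1$.
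\end{proof}

The last lemma converts such estimates into bounds for distribution functions.

\begin{lemma}\label{smooth}
Let $\gamma_0$ be a finite positive measure on $[u_-,u_+]$. Let $\Phi$ be a real M\"obius map taking this interval increasingly onto $[-1,1]$, and suppose that the image of $\gamma_0$ has a density $\rho$. Let $a>0$ be such that
$$
\Omega_a=\Phi^{-1}\big(\{\cos t:|\im t|\le a\}\big)
$$
is a bounded subset of $\C$, and let $O$ be a neighbourhood of $\partial\Omega_a$. Suppose that a finite positive measure $\gamma$ on $\R$ satisfies
$$
|\gamma(\R)-\gamma_0(\R)|\le C_0\eps,\qquad |G_\gamma(\zeta)-G_{\gamma_0}(\zeta)|\le C_0\eps|\im\zeta|^{-N}\quad(\zeta\in O\setminus\R).
$$
Assume either that $\rho$ is bounded, or that $\rho(s)\sqrt{1+s}$ is bounded and $\gamma((-\infty,u_-))=0$. Then, as $\eps\to0$ and uniformly in $\gamma$,
$$
d_K(\gamma,\gamma_0)\le\frac{\pi a\sup_s\rho(s)\sqrt{1-s^2}+o(1)}{\log(1/\eps)} .
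$$
\end{lemma}

\begin{proof}
By monotonicity and the bound on total masses, it suffices to compare the distribution functions at points $u\in(u_-,u_+)$. All constants below are independent of $u$, $\gamma$, $\eps$ and $n$. Let $\mathbf 1_u$ be the indicator of $(-\infty,\Phi(u)]$.

Choose $s_+>1$. Choose $s_-<-1$ under the first assumption and $s_-=-1$ under the second. In both cases
$$
w_*=\sup_s\rho(s)\sqrt{(s-s_-)(s_+-s)}
$$
tends to $\sup_s\rho(s)\sqrt{1-s^2}$ as $s_\pm\to\pm1$. Let $\ell$ be the increasing affine map of $[s_-,s_+]$ onto $[-1,1]$, and let $n$ be even. Substituting $\cos t=\ell(s)$ in \eqref{selberg} gives polynomials $Q_\pm$ of degree at most $n$ such that
$$
Q_-\le\mathbf 1_u\le Q_+\ \text{ on }[s_-,s_+],\qquad \int|Q_\pm-\mathbf 1_u|\,\rho\,ds\le\frac{\pi w_*}{n+1}.
$$
The Fourier coefficients of $S_\pm$ are bounded by $2$, so $|Q_\pm|\le Cn$ on $[s_-,s_+]$.

Next we extend the one-sided inequalities beyond this interval. There is $r<1$ such that $1\le|\ell(s)|\le r|s|$ for $s\ge s_+$, and also for $s\le s_-$ if $s_-<-1$. Let $T_n$ be the Chebyshev polynomial. Its product formula shows that $T_n(s)/s^n$ increases on $[1,\infty)$. For the points $s$ just described, Chebyshev's extremal inequality thus gives
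$$
|Q_\pm(s)|+1\le Cn\,T_n(|\ell(s)|)\le Cn\,r^nT_n(s).
$$
Put $P_\pm=Q_\pm\pm Cn\,r^n(1+T_n)$. Since $1+T_n\ge0$ on $\R$, we have $P_-\le\mathbf 1_u\le P_+$ on $\R$ under the first assumption, and on $[-1,\infty)$ under the second. On $[-1,1]$ we have $|P_\pm-Q_\pm|\le Cnr^n$ and $|P_\pm|\le Cn$.

Choose $0<a''<a<a'$ so close to $a$ that $\Omega_{a'}$ is bounded and $\Omega_{a'}\setminus\Omega_{a''}\subset O$. We may assume that $N$ is an integer. There is a smooth function $\chi$ on $\C$ which equals $1$ on $\Omega_{a''}$, is supported in $\Omega_{a'}$, takes values in $[0,1]$ on $\R$, and satisfies $|\bar\partial\chi(\zeta)|\le C|\im\zeta|^N$. To construct it, take an ordinary cut-off $\chi_0$ and replace it in a thin strip around $\R$ by $\sum_{j\le N}\partial_x^j\chi_0(x)(iy)^j/j!$, using a partition of unity in $y$.

For a polynomial $P$, the Cauchy--Pompeiu formula gives
$$
\int\chi\,P(\Phi)\,d(\gamma-\gamma_0)=-\frac1\pi\iint P(\Phi(\zeta))\,\bar\partial\chi(\zeta)\,\big(G_\gamma(\zeta)-G_{\gamma_0}(\zeta)\big)\,dx\,dy .
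$$
The right side is at most $C\eps\max_{\Omega_{a'}}|P(\Phi)|$ in modulus. Taking $P=1$ we obtain $\int(1-\chi)\,d\gamma\le C\eps$. For $P=P_\pm$, Bernstein's inequality on ellipses bounds the maximum by $Cne^{na'}$. The map $\Phi$ is increasing on the interval $\Omega_{a'}\cap\R$, so
$$
\int\chi P_-(\Phi)\,d\gamma\le\gamma((-\infty,u])\le\int\chi P_+(\Phi)\,d\gamma+\int(1-\chi)\,d\gamma .
$$
Combining these estimates,
$$
d_K(\gamma,\gamma_0)\le\frac{\pi w_*}{n+1}+Cn\,r^n+C\eps\,ne^{na'} .
$$
For $\delta\in(0,1)$ take the largest even $n$ with $e^{na'}\le\eps^{\delta-1}$. The right side is then $\big(\pi a'w_*/(1-\delta)+o(1)\big)/\log(1/\eps)$. Finally let $\delta\to0$, $a'\to a$ and $s_\pm\to\pm1$.
\end{proof}

\section{Main results}

The constants $K_\V$ and $K_\U$ are those of \eqref{K}. Replacing $\V$ by $\V/\alpha$ changes $\Delta$ by at most a constant factor and does not affect Kolmogorov distances. We may therefore take $\alpha=1$ in both proofs.

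\begin{theorem}\label{upper}
Let $\sigma>0$, $\theta>1$, $\alpha>0$, and let $J$ be one of the sets \eqref{J}. For every $\delta>0$ there is $\eps_0>0$, depending only on $\delta,\sigma,\theta,\alpha$, with the following property. If $0<\eps<\eps_0$ and $(\U,\V)$ is a $J$-admissible pair with $\Delta(\U,\V)\le\eps$, then
$$
d_K\big(\mu_\V,\nu(\sigma+\theta,\alpha)\big)\le\frac{K_\V+\delta}{\log(1/\eps)},\qquad
d_K\big(\mu_\U,\beta(\sigma,\theta)\big)\le\frac{K_\U+\delta}{\log(1/\eps)} .
$$
\end{theorem}

\begin{proof}
In cases (a) and (b) of Lemma \ref{param}, let $\Phi$ be the M\"obius map with $\Phi(g(t))=\cos t$. Take $(\gamma,\gamma_0)=(\mu_\V,\nu)$ in case (a) and $(\mu_\U,\beta)$ in case (b). In case (b) with $\sigma<1$, remove the atoms at $0$ from both measures. By Proposition \ref{linear} their masses differ by at most $C\eps$.

The density $\rho$ is bounded and $\rho(\cos t)|\sin t|=w(t)$. The set $\Omega_a$ is the complement of $f(D_a)$. If $a>h$ is close to $h$, then $0\in D_a$, so $\Omega_a$ is bounded, and $\partial D_a\subset\{0<|q|<\sqrt\sigma\}$. Proposition \ref{linear}, applied to a compact neighbourhood of $\partial D_a$, verifies the hypotheses of Lemma \ref{smooth}. That lemma gives the constant $\pi a\max w$. Let $a\downarrow h$ and use Lemma \ref{param}(iv).

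It remains to treat $\mu_\U$ for $\sigma=1$, when $x_-=0$. For small $\tau>0$ put
$$
\Phi(u)=\frac{2u(x_++\tau)}{x_+(u+\tau)}-1,\qquad b_+=b_0(1)=\frac4{\lambda+1},\qquad \cosh a_\tau=\Phi(b_+),\quad a_\tau>0.
$$
Since $1/x_+-1/b_+=1/(4\theta)$, we have $a_\tau\sim\sqrt{\tau/\theta}$ as $\tau\to0$.

If $a>a_\tau$ is close to $a_\tau$, then $\Omega_a$ is bounded, and the end points of $\Omega_a\cap\R$ lie in $(-\tau,0)$ and $(b_+,\infty)$. Their preimages in $D_0$ under $b_0$ lie in $(-1,0)$ and $(0,1)$. Any two conformal maps of discs onto the complement of $[0,x_+]$ differ by a M\"obius map. Hence the preimage of $\partial\Omega_a$ in $D_0$ is the circle through these two points which is symmetric about $\R$. It is contained in $\{0<|q|<1\}$, so Proposition \ref{linear} applies again.

For $s=\Phi(u)$ a change of variables gives
$$
\rho(s)\sqrt{1-s^2}=\frac{\lambda(x_+-u)(u+\tau)}{2\pi(1-u)\sqrt{\tau(x_++\tau)}} .
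$$
Thus $\rho(s)\sqrt{1+s}$ is bounded, and $\mu_\U$ has no mass on $(-\infty,0)$. Apply Lemma \ref{smooth} under its second assumption, let $a\downarrow a_\tau$, and then let $\tau\to0$. The resulting constant tends to
$$
\frac{\lambda}{2\sqrt{\theta x_+}}\max_{0\le u\le x_+}\frac{u(x_+-u)}{1-u}=\frac{\lambda^2}{4\theta}\cdot\frac4{\lambda^2}=\frac1\theta=K_\U .
$$
This completes the proof.
\end{proof}

The next theorem shows that both constants are optimal, even under much stronger hypotheses.

\begin{theorem}\label{lower}
Let $\sigma>0$, $\theta>1$, $\alpha>0$ and $\delta>0$. For every sufficiently small $\eps>0$ there is a regular pair $(\U,\V)$ with
\begin{equation}\label{strong}
\varphi(\X)=\alpha\sigma,\qquad \|\varphi(\Y^k|\X)-c_k\I\|\le\eps\quad(k=\pm1,\pm2),
\end{equation}
such that
$$
\mu_\U=\beta(\sigma,\theta),\qquad d_K\big(\mu_\V,\nu(\sigma+\theta,\alpha)\big)\ge\frac{K_\V-\delta}{\log(1/\eps)} .
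$$
There is also a regular pair satisfying \eqref{strong} such that
$$
\mu_\V=\nu(\sigma+\theta,\alpha),\qquad d_K\big(\mu_\U,\beta(\sigma,\theta)\big)\ge\frac{K_\U-\delta}{\log(1/\eps)} .
$$
\end{theorem}

\begin{proof}
We treat the three cases of Lemma \ref{param} together. We shall replace $\mu$ by a probability measure $\mu_n$ carried by the support of $\mu$, and leave the law of the other variable unchanged. Such a pair is regular.

\emph{Step 1. The effect of a perturbation.} For $q\in D_0$ put $E(q)=p_{\mu_n}(f(q))-q$. Suppose that $E$ vanishes to order at least three at those of the points $0$, $-1$, $\sigma/(\theta-1)$ which lie in $D_0$. We have $f(0)=\infty$. In case (a), $-1\in D_0$ and $\xi_0(-1)=0$. In cases (b) and (c), $\sigma/(\theta-1)$ is the only finite solution of $b_0(q)=1$, so it lies in $D_0$.

Expanding $p_{\mu_n}-p_\mu$ at the corresponding points shows that the moments of $\V$ and $\I-\U$ of orders $\pm1,\pm2$ are unchanged. These moments determine the constants in Lemma \ref{ident}, so
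\begin{equation}\label{exact}
\varphi(\X)=\sigma,\qquad y_k=c_k,\qquad \kappa_j=\sigma c_{-j}.
\end{equation}

For $z\in\C^+$ define $q=q_z\in D_0$ by $\xi_0(q)=\xi(z)$ in case (a), and by $b_0(q)=b(z)$ in cases (b) and (c). Then $\im q<0$ and $p=q+E(q)$. By \eqref{prod} the other subordination function equals $b_0(p)$ in case (a) and $\xi_0(p)$ otherwise, and $z=\xi bp/(1+p)$.

By Lemma \ref{ident} and \eqref{exact}, each of the five quantities
\begin{equation}\label{five}
z-Z(q),\qquad M_k-c_kp\quad(k=\pm1,\pm2)
\end{equation}
is therefore a rational function of the two variables $q$ and $E$. Its coefficients are real and depend only on $\sigma$ and $\theta$. At $E=0$ it is defined for generic $q$ and vanishes, because this is the unperturbed pair. Hence each quantity in \eqref{five} has the form
\begin{equation}\label{rational}
\frac{E\,R_1(q,E)}{B(q)+E\,R_2(q,E)}
\end{equation}
with real polynomials $R_1,R_2$ and a common real polynomial $B\ne0$. Multiplying numerators and denominators by a further factor, we may assume that $B$ is divisible by $q^3(1+q)^3(q-\sigma/(\theta-1))^3$. The assumption made on $E$ then holds whenever $E/B$ is analytic in $D_0$.

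\emph{Step 2. Construction of $\mu_n$.} Fix $\delta_1\in(0,1)$, $0<h_1<h_2<h$, and a point $t_0\in\mathbb T$ at which $w$ is maximal. Note that $t_0\ne-t_0$ in $\mathbb T$. Let $\omega(t)=\cos t$ in cases (a) and (b), and $\omega(t)=t^2$ in case (c).

The function $w$ is a rational function of $\omega$ without poles on $\omega(\R)$. The zeros of $B(q(t))$ with $\im t>0$ correspond to finitely many values of $\omega$, all outside $\omega(\R)$. So there is a real polynomial $\Pi$, positive on $\omega(\R)$, such that $w\,\Pi(\omega)$ is a polynomial in $\omega$ and $w\,\Pi(\omega)/B(q(t))$ is analytic for $\im t>0$.

Choose a real even function $\psi$ with
$$
\Pi(\omega)\psi^2\le1\ \text{ on }\mathbb T,\qquad \Pi(\omega(t_0))\psi(t_0)^2\ge1-\delta_1 .
$$
We take $\psi$ to be a trigonometric polynomial in cases (a) and (b), and a Schwartz function with compactly supported Fourier transform in case (c). To find it, start from a smooth, even, compactly supported $\psi_0$ with $\Pi(\omega)\psi_0^2\le1-\delta_1/2$ and equality at $t_0$. Then approximate $\psi_0$ uniformly, or in the Schwartz topology in case (c).

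Put $v=w\,\Pi(\omega)\psi^2$. This is an even entire function of exponential type, with $0\le v\le w$ on $\mathbb T$. Let $\tau_n$ be the image under $g$ of the signed measure
$$
\frac12\,v(t)\Big(\frac{2\pi}n\sum_{s\in(2\pi/n)\Z}\delta_s(dt)-dt\Big)\quad\text{on }\mathbb T ,
$$
where the sum runs over distinct points of $\mathbb T$. Set $\mu_n=\mu+\tau_n$. It is a positive measure by Lemma \ref{param}(iii).

For $F$ smooth near the support of $\mu$, Poisson summation and evenness give
$$
\int F\,d\tau_n=\sum_{j\ge1}\int_{\mathbb T}v(s)F(g(s))e^{ijns}\,ds .
$$
Let $n$ exceed the type of $v$. With $F=1$ we get $\tau_n(\R)=0$, so $\mu_n$ is a probability measure and $E=f\,G_{\tau_n}(f)$. Now take $F(x)=1/(g(t)-x)$ with $\im t>0$, and move the contour upwards. The only pole is $s=t$, modulo the period. Summing the residues over $j$ gives
$$
E(q(t))=-2\pi i\,\frac{g(t)}{g'(t)}\cdot\frac{v(t)}{e^{-int}-1}.
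$$

The function $g/g'$ is analytic for $\im t>0$. On $\{\im t\ge h_1\}$ the function $gv/(g'B(q))$ is bounded by $Ce^{C\im t}$, with $C$ independent of $n$. In case (c) the Paley--Wiener estimates improve this by a factor $(1+|t|)^{-4}$, which is comparable to $|1+q(t)|^4$.

Put $\varpi(q)=1$ in cases (a) and (b), and $\varpi(q)=|1+q|^2$ in case (c). We conclude that for large $n$ the function $E/B$ is analytic in $D_0$, the singularity at $q(i\infty)$ in cases (a) and (b) being removable, and that
\begin{equation}\label{small}
|E/B|\le C\varpi^2e^{-nh_1}\quad\text{on }D_{h_1}.
\end{equation}

\emph{Step 3. The regressions.} Let $R(q)$ denote $E(q)$ or one of the functions \eqref{rational} with $E=E(q)$. By \eqref{small}, for large $n$ it is analytic in $D_{h_1}$, real on the real axis, and bounded by $C\varpi^2e^{-nh_1}$. A point $q\in\overline{D_{h_2}}$ is at distance at least $\varpi(q)/C$ from $\partial D_{h_1}$. Apply Cauchy's estimate to $R'$ and integrate from $\re q$ to $q$. This gives
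\begin{equation}\label{imag}
|\im R(q)|\le Ce^{-nh_1}\varpi(q)\,|\im q|,\qquad q\in\overline{D_{h_2}}\setminus\R .
\end{equation}

We claim that $q_z\in D_{h_2}$ for all $z\in\C^+$ when $n$ is large. As $z\to i\infty$, both $\xi$ and $b$ tend to infinity by \eqref{I1} and \eqref{prod}, so $q_z\to0$. If the claim failed, continuity would give $z\in\C^+$ with $q=q_z\in\partial D_{h_2}$. On this circle $1-\sigma/|q|^2\ge\varpi(q)/C$, by Lemma \ref{param}(i) and \eqref{horo}. Since $\im Z(q)=(1-\sigma/|q|^2)\im q$ and $\im q<0$, the estimate \eqref{imag} for $z-Z(q)$ would force $\im z<0$. This proves the claim.

Now \eqref{imag} gives $|\im p|\ge|\im q_z|/2$ for large $n$, and then
$$
|\im(M_k-c_kp)|\le Ce^{-nh_1}|\im p|\quad\text{on }\C^+ .
$$
By Stieltjes inversion the two measures $x\big(Ce^{-nh_1}\pm(m_k(x)-c_k)\big)\mu_\X(dx)$ are positive. So $|m_k-c_k|\le Ce^{-nh_1}$ holds $\mu_\X$-almost everywhere on $(0,\infty)$. The atom $\mu_\X(\{0\})=(1-\sigma)_+$ does not depend on $n$, and $\int(m_k-c_k)\,d\mu_\X=0$ by \eqref{exact}. Hence the bound also holds at $0$ when the atom is present. We have proved that
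\begin{equation}\label{norm}
\|\varphi(\Y^k|\X)-c_k\I\|\le Ce^{-nh_1},\qquad k=\pm1,\pm2 .
\end{equation}

\emph{Step 4. The distance.} Choose $t_n\in(2\pi/n)\Z$ with $t_n\to t_0$. For large $n$ the measure $\mu_n$ has an atom of mass $2\pi v(t_n)/n$ at $g(t_n)$, where $\mu$ has none. So $d_K(\mu_n,\mu)\ge\pi v(t_n)/n$. Given $\eps$, let $n$ be the least integer for which the right side of \eqref{norm} is at most $\eps$. Then \eqref{strong} holds, $n\sim\log(1/\eps)/h_1$, and
$$
\liminf_{\eps\to0}\ d_K(\mu_n,\mu)\log(1/\eps)\ge(1-\delta_1)\,\pi h_1\max w .
$$
By Lemma \ref{param}(iv) it suffices to take $\delta_1$ small and $h_1$ close to $h$.
\end{proof}

\begin{corollary}
\begin{itemize}
\item[(i)] For $\sigma>0$, $\theta>1$, $\alpha>0$ and each $J$ in \eqref{J}, the relations \eqref{main} hold. The suprema may be taken over all $J$-admissible pairs or only over regular pairs.
\item[(ii)] Let $J=\{-1,1\}$ or $J=\{-2,-1\}$. Suppose that $(\U,\V)$ is $J$-admissible, $\Y$ is not a scalar, and $\varphi(\Y^k|\X)$ is a scalar for $k\in J$. Then $\mu_\U=\beta(\sigma,\theta)$ and $\mu_\V=\nu(\sigma+\theta,\alpha)$ for some $\sigma>0$, $\theta>1$, $\alpha>0$.
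\end{itemize}
\end{corollary}

\begin{proof}
Condition \eqref{strong} implies $\Delta\le2(1+\alpha\sigma)\eps$, so (i) follows from the two theorems.

In (ii) the scalars are the moments $y_k$. Since $\Y$ is not a scalar, the Cauchy--Schwarz inequality shows that $y_1y_{-1}$, respectively $y_{-2}/y_{-1}^2$, exceeds $1$. Write this number as $\theta/(\theta-1)$ with $\theta>1$, and put $\alpha=1/(y_{-1}(\theta-1))$. Then $y_k=c_k$ for $k\in J$. Moreover $\varphi(\X)=\kappa_1/y_{-1}\in(0,\infty)$, so $\Delta=0$ for $\sigma=\varphi(\X)/\alpha$. Let $\eps\to0$ in Theorem \ref{upper}.
\end{proof}

\end{document}
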